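# A Minimax Optimal Algorithm for the Max k-Armed Bandit Problem with GEV Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the worst-case regret of the max $k$-armed bandit problem with generalized extreme value (GEV) payoffs. The regret of a strategy is the expected maximum payoff of the best single arm over $n$ trials, minus that of the strategy. Streeter and Smith obtained a rate of order $(k/n)^{1/3}$, up to logarithms. We show that the optimal rate has five regimes, according to the largest shape parameter of the arms, with transitions at $-\frac12$ and $0$. For example, if all shapes are at most $0$ and $n\ge k\ln^2 n$, the optimal regret is $\Theta(\sqrt{k/n}\,\ln^2 n)$. One algorithm attains the optimal rate in every regime, for all $2\le k\le n$, without being told which regime applies.

**Keywords:** multi-armed bandit problem, extreme value theory, minimax regret

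## 1 Introduction

In the max $k$-armed bandit problem, a player divides $n$ trials among $k$ arms with unknown payoff distributions and keeps only the largest payoff. The standard example is the allocation of runs to randomized search heuristics, where only the best solution found matters [8].

Streeter and Smith [15] proved that with GEV arms the player can do asymptotically as well as the best arm. Their work leaves open how fast the gap can close. The difficult instances have nearly tied arms, and an optimal strategy for them must keep learning while it collects payoffs. The maximum payoff is then correlated with the allocation, so classical regret bounds do not apply directly.

### 1.1 Summary of Results

As in [15], the GEV parameters lie in a known bounded box. Suppose that every shape parameter is at most $\eta<1$. We prove that the minimax regret is $\Theta(\rho_\eta)$, where $\rho_\eta$ is as follows.

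| Shape bound | $\rho_\eta$ |
|---|---|
| $\eta<-\frac12$ | $(k/n)^{-\eta}$ |
| $\eta=-\frac12$ | $\sqrt{k/(n\ln(2n/k))}$ |
| $-\frac12<\eta<0$ | $\sqrt{k/n}$ |
| $\eta=0$ | $\ln n\cdot\min\{1,\sqrt{k/n}\,\ln n\}$ |
| $0<\eta<1$ | $n^\eta\cdot\min\{1,\sqrt{k/n}\,\ln n\}$ |

The upper bound is Theorem 1 and the lower bound is Theorem 3. Their constants depend only on the box and on $\eta$. The strategy does not use $\eta$.

The proof of the main theorem of [15] gives the rate $\ln(nk)\ln^2(n)(k/n)^{1/3}$. This bounds the regret when the largest shape $\xi_{max}$ is at most $0$, and the relative regret otherwise. That proof assumes that all shapes are below $\frac12$ and that nonzero shapes are bounded away from $0$. Our results compare with it as follows.

- The exponent $\frac13$ improves to at least $\frac12$, and the logarithmic factors are exact. For $\xi_{max}>0$ the relative regret is $O(\sqrt{k/n}\,\ln n)$.
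- Shapes in $[\frac12,1)$, which give infinite variance, are allowed. For shapes of $1$ or more the expected payoff is infinite.
- Separation from $0$ is not needed. If it is assumed, the optimal rate at $\eta=0$ drops to $\sqrt{k/n}\,\ln n$ (Theorem 4).
- For fixed $k$, the regret itself can be made to vanish uniformly over instances if and only if $\eta<\frac12$.

The main new step is a reduction to cumulative regret (Claim 1). Our strategy pulls arms in batches, and its decisions ignore the largest payoffs of each batch. Those payoffs still count toward the maximum, and they are conditionally independent across batches. This lets us bound the expected maximum from below by an average over the arms pulled.

### 1.2 Related Work

The problem is due to Cicirello and Smith [8], and the closest earlier result is that of Streeter and Smith [15]. We know of no later improvement of their worst-case rate, and of no earlier minimax lower bound, for GEV arms.

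Later work mostly changes the model. A distribution-free heuristic appears in [16]. Carpentier and Valko [7] use optimistic estimates of the expected maximum for second-order Pareto arms. Achab et al. [1] sharpen their analysis to $O(n^{\xi_{max}-1}\operatorname{polylog} n)$, for a fixed instance with a unique heaviest tail and tails close enough to Pareto. Their lower bound concerns two particular algorithms. They also give a reduction to classical bandits, which controls suboptimal pulls but not regret.

Bhatt et al. [5] and Baudry et al. [4] use order statistics to obtain vanishing regret under weaker tail assumptions. Like those of [1, 7], their guarantees require a dominating arm and are not uniform over nearly tied arms. On fixed GEV instances with a dominating arm, our strategy also has regret $O(n^{\xi_{max}-1}\operatorname{polylog} n)$ (Proposition 4). Nishihara et al. [11] prove an impossibility result for unrestricted distributions, and David and Shimkin [9] study a PAC objective.

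We borrow several ideas. The confidence levels and the argument of Claim 2 follow the MOSS algorithm of Audibert and Bubeck [2]; see also [10, Chapter 9]. Recovering a shape parameter from three quantiles is due to Pickands [12], and [15] uses a similar identity for means. The transition at $-\frac12$ reflects the classical rates for estimating an endpoint [14, 17]. The lower bound hides one better arm among identical ones, as in Auer et al. [3].

### 1.3 Notation

Let $s=n/k$, $L=\ln n$ and $x_+=\max\{x,0\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the parameter box and on $\eta$, while $C_p$ may also depend on $p$. Define

$$(B,A)=\begin{cases}(1,\ 1)&\text{if }\eta<0,\\ (L,\ L^2)&\text{if }\eta=0,\\ (n^\eta,\ n^\eta L)&\text{if }\eta>0.\end{cases}$$

Here $B$ will bound the size of an expected maximum, and $A$ its sensitivity to the parameters.

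## 2 Extreme Value Theory

Let $h_\xi(y)=\int_0^y e^{\xi u}\,du$. This function is increasing in $y$ and, for every real $y$, nondecreasing in $\xi$. It satisfies

$$h_\xi(x+y)=h_\xi(x)+e^{\xi x}h_\xi(y)\qquad\text{and}\qquad h_\xi(-y)=-h_{-\xi}(y).\tag{2.1}$$

Let $W$ be exponential with mean $1$, and let $Y=-\ln W$.

**Definition (GEV distribution).** *For $\theta=(\mu,\sigma,\xi)$ with $\sigma>0$, let $Q_\theta(y)=\mu+\sigma h_\xi(y)$. The GEV distribution $G_\theta$ is the distribution function of $Q_\theta(Y)$.*

We use three known facts. The first follows from $\mathbb P[Y\le y]=\exp(-e^{-y})$ and $\mathbb E[W^{-\xi}]=\Gamma(1-\xi)$.

**Proposition 1.** *Let $\xi<1$. For real $\nu>0$, the power $G_\theta^\nu$ is the distribution function of $Q_\theta(Y+\ln\nu)$. Its mean is*

$$m_\nu(\theta)=m_1(\theta)+\sigma\Gamma(1-\xi)\,h_\xi(\ln\nu),$$

*where $m_1(\theta)=\mu+\sigma(\Gamma(1-\xi)-1)/\xi$ extends smoothly to $\xi=0$. If $\xi<0$, the right endpoint of the support is $\omega=\mu-\sigma/\xi$, and*

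$$\omega-Q_\theta(Y+\ln\nu)=\frac{\sigma}{|\xi|}(W/\nu)^{|\xi|}.$$

**Proposition 2** (Rényi [13]). *The order statistics $W_{(1)}<\dots<W_{(t)}$ of $t$ independent copies of $W$ can be written as $W_{(r)}=\sum_{l\le r}E_l/(t-l+1)$, where the $E_l$ are independent copies of $W$.*

For distributions with densities $g$ and $g'$, let $H^2=\int(\sqrt g-\sqrt{g'})^2$ be the squared Hellinger distance.

**Proposition 3** (Bücher and Segers [6, Proposition 3.2]). *The GEV family is differentiable in quadratic mean at every $\theta$ with $\xi>-\frac12$. In particular, for such $\theta$, $H^2(G_\theta,G_{\theta'})=O(|\theta-\theta'|^2)$ as $\theta'\to\theta$.*

## 3 The Max k-Armed Bandit Problem

Fix a known box $\Theta=[-\mu_u,\mu_u]\times[\sigma_\ell,\sigma_u]\times[\xi_\ell,\xi_u]$, with $\mu_u>0$, $0<\sigma_\ell<\sigma_u$ and $\xi_\ell<0\le\xi_u<1$. Throughout, $\eta\in[\xi_\ell,\xi_u]$.

**Definition (instance).** *An instance consists of known integers $2\le k\le n$ and unknown parameters $\theta_1,\dots,\theta_k\in\Theta$. Each pull of arm $i$ gives an independent draw from $G_{\theta_i}$. We write $\xi_{max}=\max_i\xi_i$, $m_n^*=\max_i m_n(\theta_i)$ and $\Delta_i=m_n^*-m_n(\theta_i)$.*

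**Definition (strategy and regret).** *A strategy makes $n$ pulls, choosing each from the earlier payoffs and possibly at random. If the payoffs are $X_1,\dots,X_n$, its regret is*

$$R_n=m_n^*-\mathbb E\Big[\max_{1\le l\le n}X_l\Big].$$

In [15] the player also receives a free payoff of $0$. This can only reduce the regret, so our upper bounds hold under that convention too.

Suppose that $\xi_{max}\le\eta$. Proposition 1 gives $|m_n(\theta_i)|\le CB$ and $\mathbb E[X_1]\ge-C$. Hence, for every strategy,

$$\Delta_i\le CB\qquad\text{and}\qquad R_n\le CB.\tag{3.1}$$

## 4 A Minimax Optimal Algorithm

Define

$$t_0=\lceil\ln^{16}(e+s)\rceil,\qquad \mathcal T=\{t_0,2t_0,4t_0,\dots\}\cap[1,n],\qquad \ell_t=\ln^2(e+s/t).$$

Note that $1\le\ell_t\le t^{1/8}$ for $t\in\mathcal T$. If $t_0>s$, our strategy pulls the arms in rotation. Otherwise it proceeds as follows.

> **Strategy $\mathcal S$:**
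>
> 1. *(Initialization)* Pull each arm for a batch of $t_0$ trials, and compute its *index* from that batch.
> 2. *(Doubling)* Choose an arm with the largest index. Pull it for a batch twice as long as its previous one, and compute its new index from the new batch alone. Repeat until $n$ trials have been used, cutting the last batch short if necessary.

The index $U$ of a batch of size $t$ is defined in §4.1. It is a function of the sorted batch *with its $r$ largest payoffs deleted*, where $r$ depends only on $t$ and $\sqrt t/4\le r<t$. To describe its accuracy, let

$$w_t=\begin{cases}1/\sqrt{t\ln t}&\text{if }\eta\le-\frac12,\\ A/\sqrt t&\text{if }\eta>-\frac12.\end{cases}$$

Suppose that $s$ exceeds a suitable constant and that the arm has parameter $\theta$ with $\xi\le\eta$. Theorem 2 provides a random variable $Z\ge0$, determined by the batch, with the following properties.

- **(P1)** $\mathbb P[Z>u]\le Ce^{-cu}$ for $0\le u\le t^{1/8}$, and $\mathbb E[Z^p]\le C_p$ for every $p\ge1$.
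- **(P2)** If $Z\le\ell_t$, then $U\ge m_n(\theta)+1/\sqrt{t\ln t}$.
- **(P3)** $\min\{|U-m_n(\theta)|,B\}\le Cw_t(Z+\ell_t)$.

**Theorem 1.** *For every $\eta\in[\xi_\ell,\xi_u]$ and every instance with $\xi_{max}\le\eta$, strategy $\mathcal S$ has $R_n\le C\rho_\eta$.*

*Proof.* If $s$ is bounded by a constant, then $\rho_\eta\ge cB$ and (3.1) suffices. We therefore assume that $s$ is large.

Draw all potential batches of all arms in advance. This defines $U_{i,t}$ and $Z_{i,t}$ for every arm $i$ and every $t\in\mathcal T$. Sums over batch sizes range over $\mathcal T$. Let $*$ denote a best arm. By (P1), for every $p\ge1$,

$$\mathbb P[Z_{i,t}>\ell_t]\le C\exp(-c\ln^2(e+s/t))\le C_p(t/s)^p.\tag{4.1}$$

Since $\ln x/\sqrt x$ decreases for $x\ge e^2$, we also have

$$w_t\le w_s(s/t)^{3/4}\ \text{ for }t\le s,\qquad w_t\le w_s(s/t)^{1/2}\ \text{ for }t>s.\tag{4.2}$$

**Case $\eta\ge-\frac12$.** Here $\min\{B,w_s\}\le C\rho_\eta$, so by (3.1) it suffices to prove $R_n\le Cw_s$. Let the $b$-th batch actually played consist of $t_b$ pulls of arm $i_b$, so that $\sum_bt_b=n$.

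**Claim 1.** $\displaystyle R_n\le\frac1n\,\mathbb E\Big[\sum_bt_b\Delta_{i_b}\Big]+\frac{Cn^\eta}{\sqrt s}$.

*Proof of Claim 1.* Call the $r_b$ deleted payoffs of batch $b$ *hidden*, and the others *visible*. If the last batch is cut short, all its payoffs are hidden and $r_b=t_b$. Let $\mathcal F$ be generated by the sorted lists of visible payoffs of all batches. The triple $(i_b,t_b,r_b)$ is determined by the lists of the batches before $b$.

Write $G_b$ for the distribution of arm $i_b$. Let $V_b=1-G_b(x_b)$, where $x_b$ is the largest visible payoff of batch $b$, and let $V_b=1$ if there is none. Put $z_b=t_bV_b/r_b$.

Hidden payoffs affect no decision. So, given $\mathcal F$, the hidden parts of different batches are independent. By the Markov property of order statistics, the hidden part of batch $b$ is a sorted sample of size $r_b$ from $G_b$ conditioned on its upper tail of probability $V_b$. Therefore

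$$\begin{aligned}\mathbb P\Big[\max_lX_l\le x\ \Big|\ \mathcal F\Big]&=\prod_b\Big(1-\frac{1-G_b(x)}{V_b}\Big)_+^{r_b}\\ &\le\prod_bG_b(x)^{r_b/V_b}\\ &\le\sum_b\frac{t_b}{n}\,G_b(x)^{n/z_b}.\end{aligned}$$

The second line is Bernoulli's inequality with exponent $1/V_b\ge1$. The third is the inequality of arithmetic and geometric means with weights $t_b/n$. The last expression is the distribution function of a mixture, so

$$\mathbb E\Big[\max_lX_l\ \Big|\ \mathcal F\Big]\ge\sum_b\frac{t_b}{n}\,m_{n/z_b}(\theta_{i_b}).\tag{4.3}$$

Let $a=\lceil-\xi_\ell\rceil\ge1$. By Proposition 1 and (2.1), for all $\theta\in\Theta$ and $z>0$,

$$m_n(\theta)-m_{n/z}(\theta)=\sigma\Gamma(1-\xi)\,n^\xi\,h_{-\xi}(\ln z)\le\sigma\Gamma(1-\xi)\,n^\xi\,\frac{z^a-1}{a}.$$

Given the earlier batches, $V_b$ has the $\mathrm{Beta}(r_b+1,t_b-r_b)$ distribution, or equals $1$ if $r_b=t_b$. In both cases the conditional mean of $z_b^a$ is

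$$\prod_{j=1}^a\frac{t_b(r_b+j)}{r_b(t_b+j)}\le\Big(1+\frac a{r_b}\Big)^a\le1+\frac C{r_b}.$$

So replacing $m_{n/z_b}$ by $m_n$ changes the $b$-th term of (4.3) by at most $Cn^{\eta-1}t_b/r_b$ in conditional expectation. It follows that

$$R_n\le\frac1n\,\mathbb E\Big[\sum_bt_b\Delta_{i_b}\Big]+Cn^{\eta-1}\,\mathbb E\Big[\sum_b\frac{t_b}{r_b}\Big].$$

Let $N_i$ be the number of pulls of arm $i$. Since $t_b/r_b\le4\sqrt{t_b}$ and batch sizes double, $\sum_bt_b/r_b\le C\sum_i\sqrt{N_i}\le C\sqrt{kn}$. □

**Claim 2.** $\mathbb E\big[\sum_bt_b\Delta_{i_b}\big]\le Cnw_s$.

*Proof of Claim 2.* Step 1 contributes at most $Ckt_0B\le Cnw_s$.

Suppose that step 2 chooses arm $i$ when its latest batch has size $t$ and that of arm $*$ has size $u$. Then $U_{i,t}\ge U_{*,u}$, so

$$\Delta_i\le(U_{i,t}-m_n(\theta_i))_++(m_n^*-U_{*,u})_+.$$

Since $\Delta_i\le CB$, we may cap both terms at $B$ at the cost of a constant factor. By (P2), the second term vanishes unless $Z_{*,u}>\ell_u$. Thus (P3) gives

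$$\Delta_i\le Cw_t(Z_{i,t}+\ell_t)+CZ^*,\qquad\text{where }Z^*=\sum_uw_uZ_{*,u}\mathbf 1\{Z_{*,u}>\ell_u\}.$$

The new batch has at most $2t$ pulls, and each pair $(i,t)$ occurs at most once. We bound three contributions.

First, the Cauchy–Schwarz inequality, (P1), (4.2) and (4.1) with $p=2$ give

$$\mathbb E[Z^*]\le Cw_s\Big(\sum_{u\le s}(u/s)^{1/4}+\sum_{u>s}(s/u)^{1/2}\Big)\le Cw_s.$$

Over at most $n$ pulls, the term $Z^*$ contributes at most $Cnw_s$.

Second, the terms $w_t(Z_{i,t}+\ell_t)$ with $t\le s$ contribute at most

$$Ck\sum_{t\le s}t\,w_t\,\ell_t\le Cks\,w_s\sum_{t\le s}(t/s)^{1/4}\ln^2(e+s/t)\le Cnw_s.$$

Third, for $t>s$ we have $\ell_t\le2$. From (4.2) and the inequality $y\le1+y^4$,

$$w_t(Z_{i,t}+\ell_t)\le w_s+w_s(s/t)^2(Z_{i,t}+2)^4.$$

The first summand contributes at most $Cnw_s$ over all pulls. The second contributes at most $Ckw_s\sum_{t>s}t(s/t)^2\le Cnw_s$ in expectation. □

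Since $n^\eta/\sqrt s\le Cw_s$, Claims 1 and 2 settle this case.

**Case $\eta<-\frac12$.** Now $B=1$ and $w_t=1/\sqrt{t\ln t}$. Let $T$ be the size of the last complete batch of arm $*$.

**Claim 3.** *For all $p\ge2$ and $t\in\mathcal T$, we have $\mathbb P[T\le t]\le C_p(t/s)^p$.*

*Proof of Claim 3.* We may assume $t\le s/8$. Let $\mathcal A$ be the event that $Z_{*,u}\le\ell_u$ for all $u\le t$. By (4.1), it fails with probability at most $C_p(t/s)^p$.

Suppose that $\mathcal A$ occurs and $T\le t$. By (P2), the index of arm $*$ is at least $m_n^*+w_t$ throughout step 2. If arm $i$ is chosen when its latest batch has size $u\ge s/8$, then $U_{i,u}-m_n(\theta_i)\ge w_t$. We have $w_t\le B$ and $\ell_u\le6$, so (P3) gives

$$Z_{i,u}+6\ge c\,w_t/w_u\ge c\sqrt{u/t}.$$

Batches that do not arise in this way come from scheduled sizes below $s/4$. They use at most $s/2$ trials per arm, and hence at most $n/2$ in total. Consequently

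$$\sum_i\sum_{u\ge s/8}2u\,\mathbf 1\{Z_{i,u}+6\ge c\sqrt{u/t}\}\ge n/2.$$

By the moment bound in (P1), the unconditional mean of the left side is at most $C_pk\sum_{u\ge s/8}u(t/u)^p\le C_pn(t/s)^p$. Markov's inequality completes the proof. □

Let $\omega\ge m_n^*$ be the right endpoint of arm $*$, and let $M_t$ be the maximum of its batch of size $t$. Proposition 1 gives $\mathbb E[(\omega-M_t)^2]\le Ct^{2\eta}$. By the Cauchy–Schwarz inequality and Claim 3 with $p=2-2\eta$,

$$R_n\le\sum_t\mathbb E\big[(\omega-M_t)\mathbf 1\{T=t\}\big]\le C\sum_tt^\eta\min\{1,(t/s)^{1-\eta}\}\le Cs^\eta.\qquad\square$$

### 4.1 Constructing the Index

Consider a batch of size $t\in\mathcal T$, and let $J=\lfloor\frac12\ln t\rfloor$. The condition $t_0\le s$ forces $t>10^{10}$, so $J\ge3$. For $1\le j\le J$, let $r(j)$ be the least $r$ such that

$$\sum_{l\le r}\frac1{t-l+1}\ge e^{-j}.$$

Each summand is at least $1/t$, so $r(j)\le\lceil te^{-j}\rceil\le t/2$. Each summand used is then at most $2/t$. Hence

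$$\tfrac12te^{-j}\le r(j)\le2te^{-j}.$$

Let $q_j$ be the $r(j)$-th largest payoff of the batch, which estimates $Q_\theta(j)$. Define

$$\bar q=\frac1J\sum_{j=1}^Jq_j,\qquad\tau(\theta)=\frac1J\sum_{j=1}^JQ_\theta(j),\qquad\kappa(\xi)=e^{(\xi+1/2)_+J}.$$

We measure the fit of a parameter $\theta$ by

$$D(\theta)=\sum_{j=1}^3|q_j-Q_\theta(j)|+\frac{\sqrt J}{\kappa(\xi)}\,|\bar q-\tau(\theta)|.$$

The first three terms locate $\theta$. The last gains the factor $\sqrt{\ln t}$ when $\xi\le-\frac12$. The index is

$$U=\max\Big\{m_n(\theta):\ \theta\in\Theta,\ D(\theta)\le\min_\Theta D+\frac{\ell_t}{\sqrt t}\Big\}+\frac1{\sqrt{t\ln t}}.\tag{4.4}$$

It ignores the largest $r(J)-1\ge\sqrt t/4$ payoffs, as required.

#### 4.1.1 Concentration of the quantiles

**Lemma 1.** *If $s$ is large and the batch is drawn from $G_\theta$ with $\theta\in\Theta$, then $\mathbb P[\sqrt t\,D(\theta)>u]\le Ce^{-cu}$ for $0\le u\le t^{1/8}$.*

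*Proof.* In the notation of Proposition 2, $q_j=Q_\theta(j-\ln\zeta_j)$ with $\zeta_j=e^jW_{(r(j))}$. Let $\psi_j=\sum_{l\le r(j)}(E_l-1)/(t-l+1)$. The definition of $r(j)$ and the bounds on it give

$$|\zeta_j-1-e^j\psi_j|\le\frac{2e^j}t,\qquad0\le\operatorname{Cov}(\psi_j,\psi_{j'})\le\frac{8e^{-\max\{j,j'\}}}t.\tag{4.5}$$

We have $\mathbb E[e^{\lambda(E_l-1)}]\le e^{\lambda^2}$ for $|\lambda|\le\frac12$. By the Chernoff bound, every linear combination $\Psi$ of the variables $E_l-1$ therefore satisfies

$$\mathbb P\big[|\Psi|>u\sqrt{\operatorname{Var}\Psi}\,\big]\le3e^{-u/2}.\tag{4.6}$$

Let $\mathcal A$ be the event that $|\psi_j|\le t^{1/8}\sqrt{\operatorname{Var}\psi_j}$ for all $j\le J$. It fails with probability at most $3J\exp(-t^{1/8}/2)\le C\exp(-ct^{1/8})$. Since $e^{J/2}\le t^{1/4}$, on $\mathcal A$ we have

$$|\zeta_j-1|\le Ce^{j/2}t^{-3/8}\le Ct^{-1/8}\le\tfrac12.$$

By (2.1), $q_j-Q_\theta(j)=\sigma e^{\xi j}h_\xi(-\ln\zeta_j)$. Also, $h_\xi(-\ln\zeta)=-(\zeta-1)+O((\zeta-1)^2)$, uniformly over $\Theta$ and $|\zeta-1|\le\frac12$. So on $\mathcal A$,

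$$q_j-Q_\theta(j)=-\sigma e^{(\xi+1)j}\psi_j+\epsilon_j,\qquad|\epsilon_j|\le Ce^{(\xi+1)j}t^{-3/4}.$$

For $j\le3$, the linear term has variance at most $C/t$, and $|\epsilon_j|\le C/\sqrt t$. For the sum over all $j$, write $\kappa=\kappa(\xi)$ and use $e^{(\xi+1)j}\le\kappa e^{j/2}$. This gives $\sum_j|\epsilon_j|\le C\kappa/\sqrt t$ and, by (4.5),

$$\operatorname{Var}\Big(\sum_je^{(\xi+1)j}\psi_j\Big)\le\frac{8\kappa^2}t\sum_{j,j'}e^{-|j-j'|/2}\le\frac{C\kappa^2J}t.$$

The last term of $D(\theta)$ equals $|\sum_j(q_j-Q_\theta(j))|/(\kappa\sqrt J)$. Hence on $\mathcal A$ we have $\sqrt t\,D(\theta)\le C+\sum_{i=1}^4|\Psi_i|$, where each $\Psi_i$ is a linear combination of the $E_l-1$ with variance at most $C$. The lemma follows from (4.6). □

#### 4.1.2 From quantiles to $m_n$

**Lemma 2.** *Let $\theta,\theta'\in\Theta$ have shapes $\xi,\xi'$.*

*(a) $|\theta-\theta'|\le C\max_{j\in\{1,2,3\}}|Q_\theta(j)-Q_{\theta'}(j)|$.*

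*(b) If $\xi\le\eta$, then $\min\{|m_n(\theta)-m_n(\theta')|,B\}\le CA|\theta-\theta'|$.*

*(c) If $\xi,\xi'\le-\frac14$, then $|m_n(\theta)-m_n(\theta')|\le|\tau(\theta)-\tau(\theta')|+C|\theta-\theta'|/J$.*

*Proof.* See Appendix A. □

The two lemmas yield the properties used in Theorem 1.

**Theorem 2.** *Let $s$ exceed a suitable constant, let $t\in\mathcal T$, and let the batch be drawn from $G_\theta$ with $\theta\in\Theta$ and $\xi\le\eta$. Then the index (4.4) satisfies (P1)–(P3).*

*Proof.* Let $Z=\sqrt t\,D(\theta)$ if this is at most $t^{1/8}$, and let $Z=t$ otherwise. Lemma 1 gives the tail bound in (P1). The moment bound follows because $t^p\exp(-ct^{1/8})\le C_p$. If $Z\le\ell_t$, then $\theta$ belongs to the set in (4.4), which proves (P2).

If $Z=t$, then (P3) holds because $tw_t\ge cB$. Otherwise, let $\theta'$ attain the maximum in (4.4), and put $d=(Z+\ell_t)/\sqrt t\le2t^{-3/8}$. Both $D(\theta)$ and $D(\theta')$ are at most $d$, so Lemma 2(a) gives $|\theta-\theta'|\le Cd$. The final term of (4.4) is at most $Cw_t$. For $\eta>-\frac12$, (P3) now follows from Lemma 2(b).

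For $\eta\le-\frac12$ we have $\xi'\le-\frac12+Cd\le-\frac14$. Moreover $\kappa(\xi)=1$ and $\kappa(\xi')\le e^{CdJ}\le C$. The last term of $D$ therefore gives $|\tau(\theta)-\tau(\theta')|\le Cd/\sqrt J$. By Lemma 2(c),

$$|m_n(\theta)-m_n(\theta')|\le Cd/\sqrt J\le Cw_t(Z+\ell_t).\qquad\square$$

## 5 A Matching Lower Bound

**Theorem 3.** *For every $\eta\in[\xi_\ell,\xi_u]$, all $2\le k\le n$ and every strategy, some instance with $\xi_{max}=\eta$ has $R_n\ge c\rho_\eta$.*

*Proof.* We use two distributions $G_0,G_1$ with parameters in $\Theta$, and write $Q_0,Q_1$ for the corresponding functions $Q_\theta$. In instance $I_j$, arm $j$ has distribution $G_1$ and every other arm has distribution $G_0$.

**Claim 4.** *Suppose that $H^2(G_0,G_1)\le1/(1000s)$ and that $Q_1-Q_0\ge\Delta\ge0$ on $[L,\infty)$. Then on some $I_j$,*

$$R_n\ge\Delta/10-\mathbb E\big[(Q_0-Q_1)_+(Y+L)\big].$$

*Proof of Claim 4.* Let $\mathcal E_j$ be the event that the largest payoff is at least $Q_0(L)$, that it comes from an arm other than $j$, and that arm $j$ is pulled at most $10s$ times.

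First let all arms have distribution $G_0$. The largest payoff is then at least $Q_0(L)$ with probability $1-1/e$. Almost surely one arm produces it, and at most $k/10$ arms are pulled more than $10s$ times. Averaging over arms, we find a $j$ for which $\mathcal E_j$ has probability at least $(1-\frac1e)(1-\frac1k-\frac1{10})\ge\frac14$.

This event is determined by the first $\lfloor10s\rfloor$ draws of arm $j$, the draws of the other arms, and the strategy's random choices. Total variation distance is at most $H$, and $H^2$ is subadditive over independent draws. Passing to $I_j$ thus changes the probability of $\mathcal E_j$ by at most $\sqrt{10sH^2(G_0,G_1)}\le\frac1{10}$. So $\mathcal E_j$ has probability at least $\frac1{10}$ on $I_j$.

Now generate a run on $I_j$ from independent copies $Y_1,\dots,Y_n$ of $Y$. The $l$-th payoff is $Q_1(Y_l)$ if arm $j$ is pulled, and $Q_0(Y_l)$ otherwise. The variable $Y^*=\max_lY_l$ is distributed as $Y+L$, so

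$$R_n\ge\mathbb E\Big[Q_1(Y^*)-\max_lX_l\Big].$$

The quantity in brackets is always at least $-(Q_0-Q_1)_+(Y^*)$. On $\mathcal E_j$, the largest payoff is $Q_0(Y_l)$ for some $l$ with $Y_l\ge L$. The quantity in brackets is then at least $Q_1(Y_l)-Q_0(Y_l)\ge\Delta$. □

Let $G_1$ have parameter $(0,\sigma_u,\eta)$. In both cases below $Q_1\ge Q_0$ everywhere, so the subtracted term in Claim 4 is zero.

**Case $\eta\ge0$.** Let $G_0$ have parameter $(0,\sigma_u,\eta-\delta)$, where $\delta=c_0/\sqrt s$. For a small enough constant $c_0$, this parameter is in $\Theta$ and Proposition 3 gives the Hellinger condition. For $y\ge L$,

$$Q_1(y)-Q_0(y)\ge\sigma_u\int_{L/2}^Le^{\eta u}(1-e^{-\delta u})\,du\ge cB(1-e^{-\delta L/2})\ge c\rho_\eta.$$

**Case $\eta<0$.** Let $G_0$ have parameter $(-\delta,\sigma_u,\eta)$, so that we may take $\Delta=\delta$. Put $\alpha=-1/\eta$. By Proposition 1, a common affine change of variable turns the two densities into $f(z)$ and $f(z-\epsilon)$. Here $\epsilon=\delta|\eta|/\sigma_u$ and $f(z)=\alpha z^{\alpha-1}e^{-z^\alpha}\mathbf 1\{z>0\}$.

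Split the Hellinger integral at $2\epsilon$, and apply the Cauchy–Schwarz inequality to the upper part. This gives

$$\begin{aligned}H^2(G_0,G_1)&\le2\int_0^{2\epsilon}f+\epsilon^2\int_\epsilon^\infty\big((\sqrt f)'\big)^2\\ &\le C\epsilon^\alpha+C\epsilon^2\int_\epsilon^\infty z^{\alpha-3}(1+z^{2\alpha})e^{-z^\alpha}\,dz.\end{aligned}$$

For small $\delta$, this is at most $C\delta^\alpha$ if $\eta<-\frac12$, at most $C\delta^2\ln(1/\delta)$ if $\eta=-\frac12$, and at most $C\delta^2$ if $\eta>-\frac12$. In each case $\delta=c_0\rho_\eta$ satisfies the Hellinger condition, and $\delta\le\mu_u$, for a small enough constant $c_0$. □

The same arguments give the exact rate under the separation assumption of [15]. For a known $\xi^*>0$, let $\Theta^*$ consist of the points of $\Theta$ with $\xi=0$ or $|\xi|\ge\xi^*$.

**Theorem 4.** *Over instances with parameters in $\Theta^*$ and $\xi_{max}\le0$, the minimax regret is of order $\sqrt{k/n}\,\ln n$, with constants depending only on $\Theta$ and $\xi^*$.*

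*Proof.* See Appendix A. □

The hard instances above depend on $n$. On a fixed instance with a clear best arm, $\mathcal S$ also achieves a faster rate, of the kind known from [1, 4].

**Proposition 4.** *Fix the arms, and let $\eta=\xi_{max}$. Suppose that all arms but one have $\Delta_i=\Omega(n^{\eta_+})$ as $n\to\infty$. Then $\mathcal S$ has $R_n=O(n^{\eta-1}\ln^{16}n)$, with an instance-dependent constant.*

*Proof.* See Appendix A. □

## 6 Conclusions

We have found the minimax regret of the max $k$-armed bandit problem with GEV payoffs, up to constant factors, for every shape bound below $1$ and all $2\le k\le n$. One strategy attains all five rates. Because it ignores the top of each batch, it can adapt throughout the run at a cost no larger than the optimal regret.

The results concern rates only. The initial batch size was chosen to shorten the proofs and is far too large for practical use. We have not determined the optimal constants, or how they vary as $\eta$ approaches $-\frac12$ or $0$.

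## Appendix A

*Proof of Lemma 2.* (a) Write $Q=Q_\theta$. By (2.1), $Q(j+1)-Q(j)=\sigma e^{\xi j}h_\xi(1)$. For $j=1,2$, these differences are bounded above and away from zero on $\Theta$. The identities

$$\xi=\ln\frac{Q(3)-Q(2)}{Q(2)-Q(1)},\qquad\sigma=\frac{Q(2)-Q(1)}{e^\xi h_\xi(1)},\qquad\mu=Q(1)-\sigma h_\xi(1)$$

then show in turn that $\xi$, $\sigma$ and $\mu$ are Lipschitz functions of $(Q(1),Q(2),Q(3))$.

(b) By Proposition 1, at a point of $\Theta$ with shape $x$,

$$|\nabla m_n|\le C\Big(1+\int_0^L(1+u)e^{xu}\,du\Big).$$

Let $\delta=|\eta|/2$ if $\eta<0$, and let $\delta=1/L$ otherwise. If $|\theta-\theta'|\ge\delta$, then $B\le CA|\theta-\theta'|$. If not, the segment from $\theta$ to $\theta'$ has shapes at most $\eta+\delta$, and along it $|\nabla m_n|\le CA$.

(c) For $\xi<0$,

$$m_n(\theta)-\tau(\theta)=\frac\sigma\xi\Big(\Gamma(1-\xi)n^\xi-\frac1J\sum_{j=1}^Je^{\xi j}\Big).$$

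On the convex set $\Theta\cap\{\xi\le-\frac14\}$, the gradient of this function has norm at most $C(Ln^{-1/4}+1/J)$. This is at most $C/J$, because $J\le L$. □

*Proof of Theorem 4.* For the upper bound, run $\mathcal S$ with the compact set $\Theta^*$ in place of $\Theta$ in (4.4). On $\Theta^*$, Lemma 2(b) with $\eta=0$ holds with $A=L$. Indeed, if $|\theta-\theta'|\ge\xi^*$, then $B=L\le CL|\theta-\theta'|$. Otherwise either both shapes are $0$, and the Lipschitz constant is at most $CL$, or both are at most $-\xi^*$, and it is at most $C$.

The proofs of Theorems 1 and 2 use only one other property of $A$, namely $A\ge cB$, which still holds. They therefore give $R_n\le CL/\sqrt s$.

For the lower bound, let $G_1$ and $G_0$ have parameters $(0,\sigma_u,0)$ and $(-\delta,\sigma_u-\delta,0)$, where $\delta=c_0/\sqrt s$. For small $c_0$, both are in $\Theta^*$ and Proposition 3 gives the Hellinger condition of Claim 4. Since $Q_1(y)-Q_0(y)=\delta(1+y)$, we may take $\Delta=\delta(1+L)$. The subtracted term is

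$$\delta\int_0^\infty\exp(-ne^{1+x})\,dx\le\frac{\delta e^{-en}}{en}\le\frac\delta{10}.$$

Hence $R_n\ge\delta L/10$ on some instance. □

*Proof of Proposition 4.* Constants in this proof may depend on the instance. Let $\mathcal A$ be the event that $Z_{i,t}\le t^{1/8}$ for all $i$ and all $t\in\mathcal T$. By (P1), it fails with probability at most $Ck\sum_t\exp(-ct^{1/8})\le C\exp(-cL^2)$.

On $\mathcal A$, the right side of (P3) is at most $CAt_0^{-3/8}\le CA/L^6=o(n^{\eta_+})$. For large $n$, this is less than $B$ and less than half of every positive $\Delta_i$. Step 2 then pulls only the best arm, which receives $n'=n-(k-1)t_0$ trials in total.

Let $M$ be the maximum of the first $n'$ draws of that arm, and let $X$ be its first draw. Then

$$R_n\le m_n(\theta_*)-m_{n'}(\theta_*)+\mathbb E\big[(M-X)\mathbf 1_{\mathcal A^c}\big].$$

By Proposition 1, $m_n(\theta_*)-m_{n'}(\theta_*)=O(n^{\eta-1}t_0)$. Choose $p>1$ with $p\xi_u<1$, so that $\|M-X\|_p\le2n\|X\|_p\le Cn$. By Hölder's inequality, the last term is at most $Cn\exp(-cL^2)$, which decays faster than any power of $n$. □
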